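# Capacity Envelopes for Nonconvex Training: Exact Proxy Bias and a Sharp Cooling Threshold under Langevin Step Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity-aware architecture evaluation assumes that training to fidelity $f$ underestimates terminal performance by at most $g(s)f^{-\alpha}$, where $s$ measures capacity. We determine when nonconvex training obeys such a law, and what $g$ and $\alpha$ are. We consider $s$ bounded weights, parameterized by a torus, and score a run by the loss that it optimizes.

We first show that, for $s\ge2$, no optimizer that converges to local-minimum values has a uniform envelope with $\alpha>2/s$ on smooth losses of bounded curvature. We then study gradient training with isotropic Gaussian noise, in continuous time, with a temperature that is lowered in steps as $f^{-\alpha}$. For $\alpha<1/(s+1)$ and sufficiently large, randomly timed drops, the bias is at most $gf^{-\alpha}\log f$, with $g$ determined by the capacity, the curvature bound and the schedule.

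Our main theorem concerns every nonconstant real-analytic loss and every $\alpha<2/(s+1)$. Training leaves every saddle, however degenerate, and the bias at the checkpoints is exactly $(\bar\lambda+o(1))f^{-\alpha}$. Here $\bar\lambda\le s/2$ is the mean real log canonical threshold of the minimizing set reached. The threshold $2/(s+1)$ is sharp: for $s\ge2$ and any larger $\alpha<1$, training on some trigonometric polynomial fails with positive probability to reach a minimizing set. The upper bounds extend to discrete noisy gradient descent with small steps. They do not cover validation scores.

## Table of Contents

1. Introduction and Motivation
2. Related Work: assumed envelopes, annealing, singular learning theory.
3. Problem Setup and Preliminaries: losses, bias, sinks.
4. Why Capacity-Free Exponents Fail: a lower bound for all convergent optimizers.
5. Langevin Training with Step Decay: the protocol and three estimates.
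6. Main Upper Bounds and the Sharp Threshold: uniform envelope, exact bias, sharpness.
7. Practical Instantiation for NAS: discretization, confidence bounds, calibration.
8. Discussion, Limitations, and Extensions
9. Conclusion

## 1 Introduction and Motivation

Multi-fidelity neural architecture search (NAS) discards candidates before they have finished training. This is safe only if the improvement still to come can be bounded. Lemma and Detective [1] postulate the required bound: for an architecture $x$ with terminal performance $\mu_x$ and proxy score $Y(x,f)$,

$$0\le\mu_x-\mathbb E[Y(x,f)]\le g(s(x))\,f^{-\alpha}.\tag{1}$$

Their algorithm CASH, its confidence bounds and its calibration stage all rest on (1). They leave the determination of $g$ and $\alpha$ open.

The usual guarantees of nonconvex optimization do not imply (1). They show that the gradient becomes small, whereas (1) says that no substantial improvement will occur later. A run can sit on a plateau with a tiny gradient and then descend. Networks also have non-isolated and singular minimizers, so a quadratic approximation at the terminal point need not describe the learning curve.

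We derive the envelope from the training dynamics. Throughout, $s$ is the number of parameters, the parameter space is a torus, and the score is one minus the loss being optimized.

Our first contribution is a limit on $\alpha$ that applies to every optimizer converging to local-minimum values. For $s\ge2$, the worst-case bias after $n$ queries, over smooth losses of bounded curvature, is at least of order $n^{-2/s}$ (Theorem 4.1). Capacity must therefore enter the exponent of a uniform envelope as well as its constant.

Our second contribution is a uniform envelope for Langevin training with step decay (Theorem 6.1). It holds for all smooth losses of bounded curvature when $\alpha<1/(s+1)$ and the temperature drops are large and randomly timed. Each drop freezes the barriers that the previous temperature could not cross quickly.

Our third and main contribution identifies $g$ (Theorem 6.2). For a nonconstant analytic loss and $\alpha<2/(s+1)$, training converges to a *sink*: a connected component of a sublevel set on which the loss is constant. The excess loss at the checkpoints, multiplied by $f^\alpha$, converges to a Gamma law whose shape is the real log canonical threshold of that sink. Thus $\alpha$ is chosen by the schedule, and the asymptotic value of $g$ is the learning coefficient of singular learning theory, which is at most $s/2$. We assume no convexity, strict-saddle property or nondegeneracy.

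Finally, we show that $2/(s+1)$ is the exact cooling threshold for this conclusion (Theorem 6.3).

## 2 Related Work

**Multi-fidelity selection.** Successive halving and Hyperband are analyzed through a convergence envelope [2, 3]. Optimal multi-fidelity best-arm identification takes the bias bounds as inputs [4], and Kometo adapts to an unknown bias function [5]. These works treat the envelope as a property of the oracle, which we derive for a specific training process.

**Saddles and stochastic approximation.** Gradient descent can take exponential time to pass strict saddles [6], while perturbed gradient descent finds approximate second-order stationary points efficiently [7]. Neither result bounds the subsequent decrease of the loss. Pelletier [8] gives limit laws conditional on convergence to a nondegenerate target. Tadić [9] gives pathwise rates of convergence to critical points under Łojasiewicz inequalities.

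**Annealing.** The closest earlier work is that of Holley, Kusuoka and Stroock [10]. They use paths through sublevel sets to bound the spectral gap at temperature $T$ by $e^{-m/T}$ times a dimension-dependent power of $T$, where $m$ is a barrier height. They deduce global convergence under logarithmic cooling. We borrow their path method. Under polynomial cooling the power of $T$ decides the outcome, and we find its sharp worst-case value for analytic losses. Zhang, Liang and Charikar [11] bound Langevin hitting times through a restricted Cheeger constant. Our discretization uses the Girsanov comparison of [12].

**Singular learning theory.** The role of the real log canonical threshold in low-temperature Gibbs measures is classical [13, 14]. Its local version is estimated in practice by Langevin sampling near a trained network [15]. We use the static asymptotics as a known result.

**Query lower bounds.** Section 4 combines the hidden well of global optimization [16] with the hidden-path method of local search [17, 18, 19].

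**How our formulation differs.** We compare a run with its own terminal value, including the contribution of rare late descents. To our knowledge, the uniform envelope, the exact law for arbitrary analytic losses and the threshold $2/(s+1)$ are new.

## 3 Problem Setup and Preliminaries

**Architectures and losses.** Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^s$. For $H\ge1$, let $\mathcal S(s,H)$ be the class of $C^\infty$ functions $L:\mathbb T\to[0,1]$ with $\|\nabla^2L\|\le H$. A smooth network with weights in $[-B,B]$ belongs to such a class once we write each weight as $B\sin\theta_i$ and rescale the loss. Analytic networks and loss functions give analytic $L$. Polynomial ones give trigonometric polynomials.

**Scores and bias.** For a training trajectory $\Theta_t$ along which the loss converges, put

$$L_\infty=\lim_{t\to\infty}L(\Theta_t),\qquad Y(f)=1-L(\Theta_f),\qquad \mu=1-\mathbb EL_\infty .$$

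The proxy bias is $\beta(f)=\mu-\mathbb EY(f)=\mathbb E[L(\Theta_f)-L_\infty]$.

**Sinks and basins.** A *sink* $M$ is a connected component of a sublevel set $\{L\le c_M\}$ on which $L\equiv c_M$. Its basin $N_M(e)$ is the component of $\{L<c_M+e\}$ containing $M$.

Let $\ell(L)$ be the infimum of the numbers $\ell$ with the following property: two points joined by a path in a sublevel set $\{L\le E\}$ are also joined in that set by a path of length at most $\ell$.

**Facts from analytic geometry.** We use three standard facts about a nonconstant real-analytic $L$.

- **(F1)** There are finitely many critical values. Each sublevel set has finitely many components, and they are path-connected [20]. In particular, there are finitely many sinks.
- **(F2)** $\ell(L)<\infty$, because the components of the fibers of a compact subanalytic family have uniformly bounded geodesic diameter [21]. For trigonometric polynomials the bound depends only on $s$ and the degree [22].
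- **(F3)** For each sink $M$ and small $e>0$, there are $a>0$, a rational $\lambda_M>0$ and an integer $m\ge1$ such that

$$Z_M(T):=\int_{N_M(e)}e^{-(L-c_M)/T}\,d\theta\sim a\,T^{\lambda_M}\log^{m-1}(1/T)\qquad(T\to0).$$

The number $\lambda_M$ in (F3) is the *real log canonical threshold* of $M$ [13, 14]. The Hessian bound gives $Z_M(T)\ge cT^{s/2}$ for some $c>0$, so $\lambda_M\le s/2$.

As $e\downarrow0$, the closures of $N_M(e)$ decrease to a connected subset of $\{L\le c_M\}$ containing $M$, hence to $M$. By (F1), we can therefore fix $e_0>0$ such that, for every sink, $L>c_M$ on $N_M(3e_0)\setminus M$ and this set contains no critical point. The basins $N_M(3e_0)$ are then disjoint, since two intersecting components of sublevel sets are nested.

## 4 Why Capacity-Free Exponents Fail

**Convergent optimizers.** An *optimizer* is a randomized algorithm that queries points, receives the value and all derivatives of $L$ there, and reports a point $\Theta_n$ after $n$ queries. It is *convergent* if, for every $L\in\mathcal S(s,H)$, $L(\Theta_n)$ converges almost surely to a limit in the closure of the set of local-minimum values.

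**Theorem 4.1 (Lower bound for all convergent optimizers).** *Let $s\ge2$. There is $c(s)>0$ such that, for every convergent optimizer and every $n\ge1$, some $L\in\mathcal S(s,H)$ satisfies*

$$\mathbb E[L(\Theta_n)-L_\infty]\ge c(s)\,n^{-2/s}.$$

Search on successively finer grids attains this order. Up to constants, then, bounding the bias relative to a local limit is as hard as global optimization.

**Proof.** We hide a well and connect the rest of the landscape to it by a thin groove.

*Construction.* Write $\theta=(v,y)$ with $v\in[-\pi,\pi)$ and $y$ in the remaining $(s-1)$-torus. Let $\psi(z)=\exp(1-1/(1-z^2))$ for $|z|<1$, and $\psi(z)=0$ otherwise. Let $\chi$ be smooth, zero on $(-\infty,0]$, one on $[1,\infty)$, and strictly increasing in between.

Put $m=n+1$ and $r=(40m)^{-1/s}/4$. Choose $\omega\in(0,1)$ with $(4\omega)^{s-1}\le1/(20m)$. Draw $V$ uniformly from $[2,5/2]$ and $P_1,\dots,P_m$ uniformly from $[0,1]^{s-1}$, all independently. With $P_0=0$ and $v_i=1+i/(2m)$, define

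$$\Gamma(v)=\sum_{i=1}^m(P_i-P_{i-1})\,\chi\big(2m(v-v_{i-1})\big),$$

$$d(v)=2(v+1)\,\chi(v+1)\,\big[1-\chi(4(v-V)/r)\big],$$

$$\varphi_v(z)=(1-\chi(v))\frac{2+\cos z}{3}+\chi(v)\,\psi(z/\omega),\qquad z\in[-\pi,\pi].$$

The groove and the well are

$$U_1=d(v)\prod_k\varphi_v(y_k-\Gamma_k(v)),\qquad U_2=\psi\Big(\frac{v-V}{r}\Big)\prod_k\psi\Big(\frac{y_k-P_{m,k}}{r}\Big),$$

with differences taken modulo $2\pi$. Set

$$L=\tfrac12-\zeta(\cos v+U_1)-\varepsilon U_2 .$$

Take $\varepsilon=c'(s)r^2\le1/4$ with $\|\nabla^2(\varepsilon U_2)\|\le1/2$. Then take $\zeta\in(0,\varepsilon/100]$ so small that the other term has Hessian norm at most $1/2$ for all draws. This gives $L\in\mathcal S(s,H)$ and $|\zeta(\cos v+U_1)|\le0.1\varepsilon$.

*All local minima are deep.* Let $(v,y)$ be a local minimizer. If $U_1=U_2=0$ there, then $v$ is a local minimizer of $-\cos$, because $U_1,U_2\ge0$. Hence $v=0$, where $U_1>0$, a contradiction. So one of the two terms is positive, and $-1<v<V+r$.

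Both terms are centered at $y=\Gamma(v)$, since $\Gamma=P_m$ on the support of the well. Moving $y$ toward the center strictly increases each positive term. Therefore $y=\Gamma(v)$, and $v$ is a local minimizer of

$$-\zeta(\cos v+d(v))-\varepsilon\psi((v-V)/r).$$

This function has negative derivative on $(-1,V]$, where $d'(v)>\sin v$, and positive derivative on $(V+r/4,V+r)$. Thus $v\in[V,V+r/4]$. As $\psi(1/4)>0.9$, every local-minimum value is at most $\frac12-0.8\varepsilon$.

*The well is not found.* Consider a fictitious oracle that answers query $t$ with $U_2$ deleted, and with $U_1$ also deleted when $v\ge v_t$. Its $t$-th answer involves only $P_1,\dots,P_t$. Regard the reported point as query $m$. Under this oracle, query $t$ is independent of $(P_t,\dots,P_m,V)$.

It lies in the support of $U_2$ with probability at most $2(2r)^s\le1/(20m)$. For $v\ge v_t$, the point $\Gamma(v)$ is a convex combination of at most two of $P_t,\dots,P_m$, so its density is at most $2^{s-1}$. The query therefore has $v\ge v_t$ and lies in the support of $U_1$ with probability at most $(4\omega)^{s-1}\le1/(20m)$.

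With probability at least $0.9$, none of these events occurs. The true and fictitious runs then coincide, and $L(\Theta_n)\ge\frac12-0.1\varepsilon$. In all cases $L(\Theta_n)\ge\frac12-1.1\varepsilon$. The bias, averaged over the construction, is at least $0.9\cdot0.7\varepsilon-0.1\cdot0.3\varepsilon=0.6\varepsilon$, and some draw attains this bound. ∎

## 5 Langevin Training with Step Decay

**The protocol.** From an arbitrary initial point, we train by

$$d\Theta_t=-\nabla L(\Theta_t)\,dt+\sqrt{2T(t)}\,dW_t.\tag{2}$$

Fidelity is training time. Fix $\alpha\in(0,1)$ and $\gamma>1$, and put

$$f_j=\gamma^j,\qquad T_j=f_j^{-\alpha}.$$

Let $\sigma_0=0$. For $j\ge1$, draw the *drop time* $\sigma_j$ uniformly from $[f_{j-1},(f_{j-1}+f_j)/2]$, independently of everything else. During *period* $j$, which is $[\sigma_j,\sigma_{j+1})$, the temperature is $T_j$. This period lasts at most $\gamma f_j$, and at least $(1-1/\gamma)f_j/2$ of it precedes the checkpoint $f_j$.

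**Notation at a fixed temperature.** For the rest of this section the temperature is a constant $T\le1$. Write

$$w=e^{-L/T},\qquad \mathcal D(u)=\int|\nabla u|^2w .$$

The diffusion is reversible with respect to $w$, with Dirichlet form $T\mathcal D$. We treat two cases together:

$$A=s\ \text{ for general }L,\qquad A=\frac{s+1}{2}\ \text{ if }\ell(L)\le\ell .$$

Constants $C$ depend only on $s,H,\alpha,\gamma$ and, in the second case, $\ell$.

**Thickening a path.** The ball of radius $\sqrt T$ around a point can contain losses that exceed its own by much more than $T$. This no longer happens after one gradient step. Put $G(\theta)=\theta-\nabla L(\theta)/(2H)$, and let $\bar u(\theta)$ be the average of $u$ over the ball $B(G(\theta),\sqrt T)$.

**Lemma 5.1 (Path inequality).** *For every smooth $u$:*

(a) $\displaystyle\int(u-\bar u)^2w\le CT\,\mathcal D(u)$.

(b) *If $\theta$ and $\theta'$ are joined by a path in $\{L\le E\}$, then*

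$$|\bar u(\theta)-\bar u(\theta')|^2\le CT^{1-A}e^{E/T}\,\mathcal D(u).$$

**Proof.** Let $p=\nabla L(\theta)$ and $b=z-p/(2H)$. For $t\in[0,1]$, Taylor's formula and the inequality $\langle p,z\rangle/2\le|p|^2/(8H)+H|z|^2/2$ give

$$L(\theta+tb)\le L(\theta)+t\Big(\langle p,b\rangle+\frac H2|b|^2\Big)\le L(\theta)+t\Big(H|z|^2-\frac{|p|^2}{4H}\Big).\tag{3}$$

(a) For $|z|\le\sqrt T$, (3) yields

$$|b|^2\int_0^1\frac{w(\theta)}{w(\theta+tb)}\,dt\le\Big(\frac{|p|^2}{2H^2}+2T\Big)e^H\min\Big\{1,\frac{4HT}{|p|^2}\Big\}\le4e^HT .$$

By Cauchy–Schwarz,

$$|u(\theta)-u(\theta+b)|^2w(\theta)\le4e^HT\int_0^1(|\nabla u|^2w)(\theta+tb)\,dt .$$

For fixed $t$ and $z$, the map $\theta\mapsto\theta+tb$ is a diffeomorphism of $\mathbb T$ with Jacobian at least $2^{-s}$. Integrate over $\theta$ and average over $z$.

(b) On the image of the path under $G$, choose a chain $z_0=G(\theta),\dots,z_m=G(\theta')$ whose consecutive distances are at most $\sqrt T$, with $m$ minimal. By minimality, nonconsecutive points are more than $\sqrt T$ apart. Hence the balls $B_i=B(z_i,2\sqrt T)$ have overlap at most $C$, and $m\le CT^{-s/2}$.

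In the second case we start from a path of length at most $\ell+1$. Since $G$ is $3/2$-Lipschitz, we then have $m\le CT^{-1/2}$.

By (3), $L\le E+4HT$ on each $B_i$. The averages of $u$ over the balls of radius $\sqrt T$ at $z_i$ and $z_{i+1}$ have squared difference at most $CT^{1-s/2}\int_{B_i}|\nabla u|^2$. Summing with Cauchy–Schwarz gives the bound $CmT^{1-s/2}e^{E/T}\mathcal D(u)$, as claimed. ∎

**Transition densities.** The Lebesgue transition density satisfies

$$p_t(\theta,\theta')\le CT^{-s/2}\quad(t\ge1),\qquad w(\theta)p_t(\theta,\theta')=w(\theta')p_t(\theta',\theta).\tag{4}$$

The identity is reversibility. The bound is Nash's argument [23]. Nonnegative solutions of both the forward and the backward equation satisfy $\frac d{dt}\|u\|_2^2\le-2T\|\nabla u\|_2^2+sH\|u\|_2^2$ and $\|u_t\|_1\le e^{sHt}\|u_0\|_1$. Nash's inequality then bounds both $L^1\to L^2$ norms at time $1/2$ by $CT^{-s/4}$. Chapman–Kolmogorov gives (4).

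In the next two lemmas, assume

$$\alpha A<1,\qquad f\ge e^H,\qquad T=f^{-\alpha},\qquad \rho=5T\log f .$$

Then $T^{-1}\le f$ and $T^{-s/2}\le f$. The starting point is arbitrary.

**Lemma 5.2 (No climbing).** *With probability at least $1-Cf^{-2}$, we have $L(\Theta_{t'})<L(\Theta_t)+\rho$ for all $0\le t\le t'\le\gamma f$.*

**Proof.** For a start at $\theta$ and any integer $k\ge0$, (4) gives

$$\mathbb E\,e^{L(\Theta_k)/T}\le CT^{-s/2}e^{L(\theta)/T}.$$

The generator $T\Delta-\nabla L\cdot\nabla$ maps $e^{L/T}$ to $(\Delta L)e^{L/T}$. Thus $e^{L(\Theta_t)/T-sHt}$ is a supermartingale. The maximal inequality on each unit interval gives

$$\mathbb P\Big(\sup_{t\le\gamma f}L(\Theta_t)\ge L(\theta)+\rho-T\Big)\le CfT^{-s/2}f^{-5}\le Cf^{-3}.$$

Apply this at the first hitting time of each set $\{L\le iT\}$, for $0\le i\le\lceil1/T\rceil$. A rise of $\rho$ from any time forces a rise of $\rho-T$ from one of these $O(f)$ stopping times. ∎

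**Transient points.** For $h>0$, call $\theta$ *$h$-transient* if a path in $\{L<L(\theta)+h\}$ joins it to a point $\theta'$ with $L(\theta')<L(\theta)-3\rho$. The set of such points is open.

**Lemma 5.3 (Occupation bound).** *With probability at least $1-Cf^{-2}$, the time spent at $h$-transient points during $[0,\gamma f]$ is at most $Ce^{h/T}T^{-A}\log f$.*

**Proof.** For $0\le i\le1/\rho$, let $U_i$ be the set of $h$-transient points with $i\rho\le L<(i+1)\rho$. Put $O_i=\{L>(i-1)\rho\}$.

Take $u\in C_c^\infty(O_i)$, a point $\theta\in U_i$, and a corresponding $\theta'$. By (3) and $HT\le\rho$, the ball defining $\bar u(\theta')$ lies outside $O_i$. Thus $\bar u(\theta')=0$. Lemma 5.1(b), with $E=L(\theta)+h$, gives

$$\bar u(\theta)^2w(\theta)\le CT^{1-A}e^{h/T}\mathcal D(u).$$

Together with Lemma 5.1(a), this implies

$$\int_{U_i}u^2w\le K_i\,T\mathcal D(u),\qquad K_i=C\big(1+\operatorname{vol}(U_i)\,e^{h/T}T^{-A}\big).$$

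Consequently, the Feynman–Kac semigroup with potential $K_i^{-1}\mathbf 1_{U_i}$, killed at the exit time $\tau_i$ from $O_i$, is a contraction on $L^2(O_i,w)$ [24].

Restart the process when it first enters $\{L\le(i+1)\rho\}$, say at $\theta$. By (4), its density one time unit later is at most $CT^{-s/2}w/w(\theta)$. Hence, for every $t\ge0$,

$$\mathbb E_\theta\Big[\exp\Big(K_i^{-1}\int_1^{1+t}\mathbf 1_{U_i}(\Theta_{t'})\,dt'\Big);\ \tau_i>1+t\Big]\le\frac{CT^{-s/2}}{w(\theta)}\int_{O_i}w\le Cf\,e^{2\rho/T}=Cf^{11}.$$

Apply Markov's inequality and take a union over the $O(f)$ integers $t\le\gamma f$ and the $O(f)$ indices $i$. With probability at least $1-Cf^{-2}$, each $U_i$ is occupied for time at most $2+15K_i\log f$ before $\min\{\tau_i,\gamma f\}$.

On the event of Lemma 5.2, the process does not return to $U_i$ after leaving $O_i$. Finally, the $U_i$ are disjoint and $A\ge1$, so

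$$\sum_iK_i\le C\big(T^{-1}+e^{h/T}T^{-A}\big)\le Ce^{h/T}T^{-A}.\qquad∎$$

## 6 Main Upper Bounds and the Sharp Threshold

We return to the full schedule. Write $\rho_j=5T_j\log f_j$ and $R_j=\sum_{k\ge j}\rho_k$, so that $R_j\to0$. If $\alpha A<1$, Lemma 5.2 and a union bound show that, for large $j$, the event

$$\mathcal E_j=\{L(\Theta_{t'})\le L(\Theta_t)+R_j\text{ for all }\sigma_j\le t\le t'\}\tag{5}$$

has probability at least $1-Cf_j^{-2}$. By Borel–Cantelli, $\mathcal E_j$ holds for all large $j$ almost surely. Hence $L_\infty$ exists.

**A uniform envelope.** The first theorem gives a bound that can be computed before training.

**Theorem 6.1 (Capacity envelope).** *Let $L\in\mathcal S(s,H)$. Take $A=s$, or take $A=(s+1)/2$ if $\ell(L)\le\ell$. Suppose that*

$$\kappa:=1-\alpha(A+1)>0\qquad\text{and}\qquad\gamma^\alpha>20/\kappa .$$

*Then $L_\infty$ almost surely lies in the closure of the set of local-minimum values, and*

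$$\mathbb E\sup_{t\ge f}|L(\Theta_t)-L_\infty|\le g\,f^{-\alpha}\log f\qquad(f\ge2).$$

*The constant $g$ depends only on $s,H,\alpha,\gamma$ and, in the second case, $\ell$.*

By (F2), the second case gives every $\alpha<2/(s+3)$ for trigonometric polynomials of bounded degree.

**Proof.** Let $j\ge1$ be large enough that $f_j\ge e^H$, and put $h_j=\kappa T_j\log f_j$ and $q=\gamma^\alpha$. Since $q>20$,

$$R_{j+1}\le5T_j\log f_j\sum_{i\ge1}(1+i)q^{-i}\le\frac{20}{q}\,T_j\log f_j<h_j .$$

Condition on the past at $\sigma_j$, and continue the dynamics at temperature $T_j$ for time $\gamma f_j$. The drop time $\sigma_{j+1}$ is independent of this path and uniform on an interval of length $(\gamma-1)f_j/2$. By Lemma 5.3, the point $\theta=\Theta_{\sigma_{j+1}}$ is $h_j$-transient, in the sense of period $j$, with probability at most

$$Cf_j^{-2}+Cf_j^{\kappa+\alpha A-1}\log f_j\le Cf_j^{-\alpha}\log f_j .$$

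Suppose that $\theta$ is not transient and that $\mathcal E_{j+1}$ holds. The entire future trajectory is then a path from $\theta$ in $\{L<L(\theta)+h_j\}$. By the definition of transience, it never falls below $L(\theta)-3\rho_j$. Therefore

$$\sup_{t\ge f_{j+1}}|L(\Theta_t)-L_\infty|\le3\rho_j+h_j\le4\rho_j .$$

On the exceptional event the supremum is at most one. This proves the bound at large checkpoints. Monotonicity of the supremum in $f$, with a larger $g$, gives it for all $f\ge2$.

On the same good event, the minimum of $L$ over the component of $\{L<L(\theta)+h_j\}$ containing $\theta$ is a local-minimum value within $4\rho_j$ of $L_\infty$. Letting $j\to\infty$ proves the first assertion. ∎

**The exact bias.** For analytic losses we can allow a larger exponent and any decay factor, and we can compute the constant. Let $\nu_{M,T}$ be the probability measure on $N_M(e_0)$ with density proportional to $e^{-L/T}$.

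**Theorem 6.2 (Exact proxy bias).** *Let $L:\mathbb T\to[0,1]$ be real-analytic and nonconstant. Let $\gamma>1$ and $0<\alpha<2/(s+1)$.*

(a) *Almost surely, $\operatorname{dist}(\Theta_t,M_\infty)\to0$ for a unique random sink $M_\infty$. Write $\pi_M=\mathbb P(M_\infty=M)$.*

(b) *The law of $(M_\infty,\Theta_{f_j})$ is within $O(f_j^{-2})$, in total variation, of $\sum_M\pi_M\,\delta_M\otimes\nu_{M,T_j}$.*

(c) *Conditionally on $M_\infty=M$, where $\pi_M>0$, the variable $f_j^\alpha\,(L(\Theta_{f_j})-L_\infty)$ converges in law to a Gamma variable of shape $\lambda_M$ and scale one. Moreover,*

$$\beta(f_j)=(\bar\lambda+o(1))\,f_j^{-\alpha},\qquad\bar\lambda=\sum_M\pi_M\lambda_M\in(0,s/2].$$

*The error terms may depend on $L$.*

**Proof.** By (F2), we may take $A=(s+1)/2$, so that $\alpha A<1$. Constants in this proof may depend on $L$. We condition on the drop times and consider a large $j$, writing $f,T,\rho$ for $f_j,T_j,\rho_j$.

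*Step 1: reaching a sink.* Put $b=(1-1/\gamma)/4$. Lemma 5.3 with $h=T$ bounds the time spent at transient points in period $j$ by $Cf^{\alpha A}\log f<bf$. So, except with probability $Cf^{-2}$, the first visit to a non-transient point occurs at a time $\tau\le\sigma_j+bf$. Note that $f-\tau\ge bf$.

Let $\theta=\Theta_\tau$, and let $O$ be the component of $\{L<L(\theta)+T\}$ containing $\theta$. The function $L$ attains a minimum $c$ in $O$, and $c\ge L(\theta)-3\rho$. The component of $\{L\le c\}$ through a minimizer is contained in $O$. Hence $L\equiv c$ on that component, which is therefore a sink $M$. It follows that $\theta\in N_M(3\rho+T)$.

On $\mathcal E_j$, continuity of the trajectory keeps it in $N_M(3\rho_j+T_j+R_j)$ forever. For large $j$, this set lies in $N_M(e_0)$. Almost surely these events occur for all large $j$. The basins are disjoint and shrink to their sinks, which proves (a). Also $M=M_\infty$, except with probability $Cf^{-2}$.

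*Step 2: mixing inside the basin.* Choose a smooth function $\phi$ with $\phi(e)=e$ on $[0,e_0]$, strictly increasing on $[0,2e_0]$ and constant thereafter. Define

$$\tilde L=c+\phi(L-c)\ \text{ on }N_M(3e_0),\qquad\tilde L=c+\phi(2e_0)\ \text{ elsewhere}.$$

This function is smooth and does not depend on $T$.

Every nonempty sublevel set of $\tilde L$ is either $\mathbb T$ or a compact set $N_M(3e_0)\cap\{L\le c+e\}$ with $0\le e<2e_0$. Each component of the latter contains a local minimizer of $L$, and therefore meets $M$. So the set is connected, and it is a component of $\{L\le c+e\}$. Thus all nonempty sublevel sets of $\tilde L$ are path-connected, and $\ell(\tilde L)<\infty$.

Let $\tilde w=e^{-\tilde L/T}$ and fix $\theta_0\in M$. Apply Lemma 5.1(b) to $\tilde L$, joining each $\theta'$ to $\theta_0$ at level $E=\tilde L(\theta')$. The factor $e^{E/T}$ cancels $\tilde w(\theta')$. Integrating over $\theta'$ and adding Lemma 5.1(a) gives

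$$\int(u-\bar u(\theta_0))^2\,\tilde w\le CT^{1-A}\int|\nabla u|^2\,\tilde w .$$

The diffusion with loss $\tilde L$ therefore has spectral gap at least $T^A/C$.

Start this diffusion at $\theta\in N_M(3\rho+T)$. By (4), its density at time one, relative to its invariant law, is at most

$$CT^{-s/2}e^{(3\rho+T)/T}\le Cf^{16}.$$

After time $f-\tau\ge bf$, its total-variation distance from equilibrium is at most $Cf^{16}\exp(-f^{1-\alpha A}/C)=O(f^{-2})$. Its invariant law is within $CT^{-s/2}e^{-e_0/T}$ of $\nu_{M,T}$.

Drive the two diffusions with the same noise from time $\tau$. They agree until they leave $N_M(e_0)$, and Step 1 bounds the probability of leaving by $Cf^{-2}$. This proves (b).

*Step 3: the constant.* For every $z>-1$, (F3) gives

$$\int e^{-z(L-c_M)/T}\,d\nu_{M,T}=\frac{Z_M(T/(1+z))}{Z_M(T)}\longrightarrow(1+z)^{-\lambda_M}.$$

This is the Laplace transform of the stated Gamma law. Convergence on a neighborhood of $z=0$ implies convergence in law and of the mean. Since $L$ is bounded and $f^{-2}=o(T)$, (b) transfers both conclusions to the training process. ∎

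**Sharpness.** The exponent $(s+1)/2$ has a geometric meaning. An exit from a flat region can be a channel of length one and cross-section $T^{(s-1)/2}$, and the diffusion coefficient contributes one more factor of $T$. The next theorem realizes this obstruction up to an arbitrarily small power of $T$.

**Theorem 6.3 (The cooling threshold is sharp).** *Let $s\ge2$ and $2/(s+1)<\alpha<1$. There is a trigonometric polynomial $L:\mathbb T\to[0,1]$ such that, for every $\gamma>1$ and every initial point, the trajectory with positive probability eventually stays a fixed distance away from all sinks.*

**Proof.** Write $\theta=(v,y)$ as before. Choose an integer $k>6$ with

$$\alpha\Big(\frac{s+1}{2}-\frac{s}{2k}\Big)>1,\tag{6}$$

and set

$$L=\tfrac12+a(v)Q(y),\qquad a(v)=\sin^{2k}(v/2)\cos v,\qquad Q(y)=\frac1{2s}\sum_{i=1}^{s-1}\sin^2(y_i/2).$$

Fix $b\in(0,\pi/2)$ such that $va'(v)>0$ for $0<|v|\le b$. Every critical point with $|v|\le b$ has $v=0$ or $y=0$. It is therefore joined within $\{L=1/2\}$ to $(\pi,0)$, near which $L$ takes smaller values. Hence no sink meets $\{|v|\le b\}$. We show that, with positive probability, the process eventually remains in this region. Constants may depend on $k$.

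*Step 1: leaving the flat slab is unlikely.* At a small constant temperature $T$, put $r=T^{1/(2k)}$ and normalize $w=e^{-aQ/T}$. We claim that, for a start with $|v|\le r$, any $\xi\in[4r,b]$ and any $n\ge1/T$,

$$\mathbb P(|v|\text{ reaches }\xi\text{ by time }n)\le Cr^{-s}\,\frac{nT}{\xi^2}\Big(\frac{T}{\xi^{2k}}\Big)^{(s-1)/2}.\tag{7}$$

Let $\tau$ be the exit time from $O=\{|v|<\xi\}$, and let $\Phi(\theta)=\mathbb E_\theta e^{-\tau/n}$. Then $\Phi$ solves $T\Delta\Phi-\nabla L\cdot\nabla\Phi=\Phi/n$ in $O$, with boundary value one. Among functions with this boundary value, it minimizes

$$J(u)=\int_O(u^2+nT|\nabla u|^2)\,w .$$

Testing the equation against $1-\Phi$ gives $J(\Phi)=\int_O\Phi w$.

For $\xi/2\le|v|\le\xi$ we have $a(v)\ge\xi^{2k}/C$, so $\int w\,dy\le C(T/\xi^{2k})^{(s-1)/2}$. Comparison with $u=(2|v|/\xi-1)_+$ yields

$$\int_O\Phi w\le C\,\frac{nT}{\xi^2}\Big(\frac{T}{\xi^{2k}}\Big)^{(s-1)/2}.$$

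On the ball of radius $2r$ around the starting point, $w\ge1/C$ and $|\nabla L|\le CT/r$. After we divide the equation by $T$ and rescale this ball to unit size, its coefficients are bounded independently of $T$. Harnack's inequality [25] gives $\Phi(\theta)\le Cr^{-s}\int_O\Phi w$. Since $\mathbb P_\theta(\tau\le n)\le e\,\Phi(\theta)$, (7) follows.

*Step 2: returning to the slab.* While $r<|v|<b$, the drift $-a'(v)Q(y)$ points toward zero. Thus $|v|$ is a supermartingale whose martingale part is $\sqrt{2T}$ times a Brownian motion. This has two consequences.

- From $|v|\le\xi$, the probability of reaching $|v|=b$ before $\{|v|\le r\}$ is at most $\xi/b$.
- The probability of remaining in $\{r<|v|<b\}$ for time $m/T$ is at most $Ce^{-m/C}$. Indeed, in each interval of length $1/T$, the martingale part falls by $b$ with probability bounded below.

*Step 3: surviving all periods.* Put $\xi_j=T_j^{1/(4k)}$, and suppose that $|v|\le\xi_{j-1}$ at time $\sigma_j$, with $j$ large. By Step 2, (7) and (6), the probability of reaching $|v|=b$ during period $j$ is at most

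$$C\xi_{j-1}+Cf_jT_j^{(s+1)/2-s/(2k)}\le Cf_j^{-c}$$

for some $c>0$.

Now take $m=\log^2f_j$. Since $\alpha<1$, the period is longer than $m/T_j$. Except with probability $Ce^{-m/C}$, a trajectory that has not reached $|v|=b$ visits the slab during the last $m/T_j$ units of the period. Apply (7) at the first such visit. The probability of then reaching $|v|=\xi_j$ before the period ends is at most

$$Cm\,T_j^{(s-1)/4-(s+1)/(2k)},$$

and the exponent is positive because $k>6$.

So, except with a probability that is summable in $j$, the process stays in $\{|v|<b\}$ throughout period $j$ and has $|v|\le\xi_j$ at its end. Choose $j_0$ so that these failure probabilities sum to less than one over $j\ge j_0$. Transition densities are positive, so $|v|\le\xi_{j_0-1}$ at time $\sigma_{j_0}$ with positive probability. The Markov property completes the proof. ∎

## 7 Practical Instantiation for NAS

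**Discrete training.** Replace (2) by noisy gradient descent,

$$\theta\leftarrow\theta-\eta\nabla L(\theta)+\sqrt{2\eta T_j}\,Z,\qquad Z\sim\mathcal N(0,I).$$

In period $j$ use the step $\eta_j=f_j^{-1-3\alpha}$, shortened when necessary to land on checkpoints and drop times. Reaching time $f$ takes $O(f^{2+3\alpha})$ gradient evaluations.

**Corollary 7.1.** *Theorems 6.1 and 6.2 hold for this scheme, with error $O(f_j^{-3\alpha/2})$ in Theorem 6.2(b). In particular, for a suitable schedule it is a convergent optimizer whose bias after $n$ gradient evaluations is $O(n^{-\alpha'})$ uniformly on $\mathcal S(s,H)$, for any prescribed $\alpha'<1/(2s+5)$.*

**Proof.** Interpolate the scheme by freezing the drift during each step. Compare it with (2), started from the same point at time $\sigma_j$. By Girsanov's theorem, the relative entropy accumulated per unit time in period $k$ is at most

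$$\frac{H^2}{4T_k}\big(\eta_k^2\|\nabla L\|_\infty^2+2sT_k\eta_k\big)\le C\eta_k .$$

Here we used $\|\nabla L\|_\infty^2\le2H$ and $\eta_k\le T_k$. The total over all periods $k\ge j$ is at most $Cf_j^{-3\alpha}$. By Pinsker's inequality, the laws of the two infinite trajectories differ by $O(f_j^{-3\alpha/2})=o(T_j)$ in total variation.

The estimates in both proofs hold from an arbitrary state at $\sigma_j$, so they transfer with this additional error. The almost-sure statements follow by letting $j\to\infty$. Finally, $\alpha/(2+3\alpha)\to1/(2s+5)$ as $\alpha\uparrow1/(s+1)$. ∎

By Theorem 4.1, this exponent is optimal up to an absolute factor for $s\ge2$.

**Valid confidence bounds.** For a finite pool of architectures with known curvature bounds, choose one schedule that satisfies Theorem 6.1 for the largest architecture. It then satisfies the theorem for all of them. The shifted score

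$$Y'(x,f)=Y(x,f)-g_xf^{-\alpha}\log f$$

obeys

$$0\le\mu_x-\mathbb EY'(x,f)\le2g_xf^{-\alpha}\log f .$$

This is (1) for $f\ge2$ and every exponent smaller than $\alpha$, after enlarging the constant. Independent runs give $1/4$-sub-Gaussian observations. The confidence bounds of CASH are therefore valid with no further assumption on the learning curves.

**Calibration.** CASH estimates $g$ from a difference quotient across two fidelities. An upper envelope alone does not justify this estimate, since a curve can be flat between those fidelities and rise later. Under the hypotheses of Theorem 6.2, however,

$$\frac{\mathbb EY(x,f_{j+1})-\mathbb EY(x,f_j)}{f_j^{-\alpha}-f_{j+1}^{-\alpha}}\longrightarrow\bar\lambda_x .$$

The population version of the calibration is thus consistent, and it measures the mean learning coefficient.

**Interpretation for architecture rankings.** At a common large checkpoint $f$, architectures are ranked by $\mu_x-\bar\lambda_xf^{-\alpha}+o(f^{-\alpha})$. A fixed-fidelity comparison therefore imposes an implicit complexity penalty. Its coefficient is $s/2$ for a nondegenerate minimum and $r/2$ for a smooth manifold of minima that has codimension $r$ and is nondegenerate in the normal directions. Singular minima can give smaller values. Parameter count bounds the penalty but does not determine it.

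## 8 Discussion, Limitations, and Extensions

**Scores other than the optimized loss.** Our power laws do not extend to arbitrary validation scores. Take $s=2$ and $L=\sin^2\theta_1\sin^2\theta_2$, whose only sink is its zero set. Integrating over $\theta_2$ gives $\int e^{-L/T}d\theta_2\asymp\min\{1,\sqrt T/|\sin\theta_1|\}$. Hence

$$\int e^{-L/T}\asymp\sqrt T\log(1/T),\qquad\int\sin^2\theta_1\,e^{-L/T}\asymp\sqrt T .$$

For $\alpha<2/3$, Theorem 6.2(b) shows that the mean of the analytic statistic $\sin^2\theta_1$ decays only as $1/\log f_j$. An envelope for validation performance therefore needs an assumption linking it to the training loss.

**Constants and time scales.** The constant $g$ in Theorem 6.1 is at least exponential in $s$ as our proof computes it. The onset of the asymptotic regime in Theorem 6.2 depends on the loss. These are worst-case structural results, and they do not give usable training budgets for large networks. Theorem 4.1 shows that an exponent of order $1/s$ is unavoidable for uniform guarantees.

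**Noise and parameter space.** We assume isotropic Gaussian noise and a compact parameter space. Minibatch noise can be degenerate and state-dependent, and then the reversibility used in Section 5 can fail.

**Open problems.** Theorem 6.3 shows that convergence to a sink fails above the threshold, but it does not determine the bias there. The boundary case $\alpha=2/(s+1)$ is also open, as is the best uniform exponent for discrete noisy gradient descent. It would be useful to identify network classes whose wider exit channels permit a cooling exponent independent of $s$.

## 9 Conclusion

For the optimized loss on a torus, the capacity envelope used in multi-fidelity NAS follows from Langevin training with sufficiently slow step decay. On analytic losses, the bias at the checkpoints is asymptotically an exact power law for every cooling exponent below $2/(s+1)$, with the mean learning coefficient as its constant. For exponents between that threshold and one, training can fail to reach any sink. For $s\ge2$, no convergent optimizer has a uniform exponent above $2/s$ on smooth losses of bounded curvature.
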